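# Adaptive Model Selection in Average-Reward Reinforcement Learning with Unknown Span

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average-reward reinforcement learning describes an agent that acts in one uninterrupted stream. The attainable regret depends on the model class that contains the environment and on the bias span $H$, and the agent rarely knows either. We determine the cost of not knowing both. The agent receives countably many candidates, each consisting of a state representation and a class of Markov decision processes. We show that a single inequality characterizes, up to logarithmic factors, which assignments of regret to pairs (candidate, span) can be guaranteed from the complexities of the candidates. Adapting to the candidate forces a trade-off, whereas adapting to the span is free up to a threshold and impossible beyond it. The upper bound comes from Priced Trial Elimination (PTE), which turns any learner that wins a constant fraction of certain bets into one with the optimal $\sqrt H$ dependence. It applies to general model classes of bounded eluder dimension and to infinite families of tabular representations.

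## 1 Introduction

In average-reward reinforcement learning, an agent competes with the best long-run reward of an environment that is never reset. Most guarantees assume that the agent knows a state representation under which the environment is Markov, together with a model class containing the dynamics. Many also require a bound on the bias span $H$, which measures how much better one state can be than another. In applications, one usually has a list of plausible models and no estimate of $H$.

Table 1 summarizes what is known. For a single tabular Markov decision process (MDP), Boone and Zhang (2024) and Zamir et al. (2026) attain the optimal rate without knowing $H$. For general function classes, the algorithm of He et al. (2024) is tuned with the span, and its regret is at least linear in it.

Selection among tabular representations was introduced by Maillard et al. (2011). Maillard et al. (2013) asked how far the regret can be tied to the size of the correct representation. Ortner et al. (2014) gave a bound of this kind and left its optimality open. For infinite lists, Nguyen et al. (2013) obtained regret of order $T^{2/3}$. These works do not determine which guarantees are possible when both the model and the span are unknown.

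**Table 1.** Leading regret terms, without logarithms. There are $J$ candidates and $A$ actions, and $D\ge H$ is the diameter. The correct candidate has index $p^*$ and $S_*$ states. The largest and total numbers of states are $S_{\max}$ and $S_\Sigma$.

| Work | Candidates | Needs span | Regret |
|---|---|---|---|
| Ortner et al. (2014) | $J$ tabular | no | $D^2S_*^{3/2}A\sqrt{JT}$ |
| Ortner et al. (2019) | $J$ tabular | no | $D\sqrt{S_{\max}S_\Sigma AT}$ |
| Nguyen et al. (2013) | countably many tabular | no | order $T^{2/3}$ |
| He et al. (2024) | one general class | yes | at least linear in $H$ |
| Boone and Zhang (2024), Zamir et al. (2026) | one tabular | no | $\sqrt{HS_*AT}$ |
| **This work** | one general class, complexity $c$ | no | $\sqrt{HcT}$ |
| **This work** | $J$ tabular | no | $S_*\sqrt{HAJT}$ |
| **This work** | countably many tabular | no | $p^*S_*\sqrt{HAT}$ |
| **This work** | countably many general classes | no | every feasible profile, see (3) |

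Our starting point is the analysis of prior selection in Gaussian process bandits by Sandberg and Haghir Chehreghani (2025). They control a wrong prior through its *excess reward*, the amount by which its predictions exceed the rewards it collects. They also charge each prior only for its hyperprior share of the horizon. Neither step asks a wrong candidate to describe the environment, which suits our problem.

However, their threshold for the excess reward uses a known noise level. Without resets, the excess reward of a correct candidate can fluctuate by $\sqrt{Hn}$ over $n$ steps. A large excess may therefore indicate either a wrong model or a large span.

We tell these apart by running each policy until its excess reward reaches $+L$ or $-L$. A correct candidate reaches $-L$ in a constant fraction of such trials. In contrast, when the span is $H$, no optimistic candidate can reach $-L$ much more often than once every $L^2/H$ steps. Too few such exits thus refute the model, and too many refute the current guess of the span.

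Our contributions are as follows:

- We propose PTE, a reduction from model selection with unknown span to winning one trial in twenty.
- We construct such weak learners for likelihood classes and tabular classes. To our knowledge, the resulting bound for likelihood classes is new even with one candidate.
- We prove a matching lower bound at every horizon. It identifies the Pareto frontier jointly over candidates and spans, and shows that a hyperprior-weighted complexity is the optimal weighted regret.

## 2 Background and problem statement

**Problem statement.** At each time $t=1,\dots,T$, the agent chooses an action $a_t$ and receives a reward $r_t\in[0,1]$ and an observation. Their law may depend on the entire history.

Let $P$ be a countable set of candidates. Candidate $p$ consists of a map $\phi_p$ from histories to states and a class $\mathcal M_p$ of MDPs on these states. An MDP $M$ specifies a law $M(\cdot\mid x)$ of $(r,s')$ for every pair $x=(s,a)$. We assume that each $M$ has a gain $\rho_M$ and a bounded bias $h_M$ satisfying
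$$\rho_M+h_M(s)=\max_a \mathbb E_M[r+h_M(s')\mid s,a]. \tag{1}$$
This holds, for example, in finite weakly communicating MDPs. The span of $M$ is $\sup h_M-\inf h_M$. All selections below are assumed measurable.

For $H\ge1$, let $\mathcal E(p,H)$ be the set of environments in which $p$ is correct with span at most $H$. This means that some $M^*\in\mathcal M_p$ of span at most $H$ has the following property. If $s_t$ is the state under $\phi_p$, then $(r_t,s_{t+1})$ has law $M^*(\cdot\mid s_t,a_t)$ given the whole history and $a_t$. Nothing is assumed about the other candidates.

The optimal long-run reward is then $\rho^*=\rho_{M^*}$, and the regret is
$$R(T)=T\rho^*-\sum_{t=1}^T r_t.$$
We fix $\delta\in(0,1)$ and put $\iota=\log(2T/\delta)$. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithmic factors.

**Model classes.** Each candidate has a complexity $c_p$ and a stake factor $b_p\ge1$. We treat two kinds of classes.

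A *tabular class* has $S_p$ states, $A$ actions and at most $b_p\le S_p$ successors of each pair. The successors themselves are unknown. We set $c_p=CS_pA\log^2(2S_pAT/\delta)$.

A *likelihood class* has arbitrary states and actions, and its models have densities $m(y\mid x)$ with respect to a common measure. Let
$$\Delta(M,M';x)=1-\int\sqrt{m(y\mid x)\,m'(y\mid x)}\,dy$$
be the squared Hellinger distance. The eluder coefficient $d_p\ge1$ is a number such that, for all $n\le T$, $\beta\ge1$, pairs $x_i$ and models $M^*,M_i\in\mathcal M_p$,
$$\sum_{j<i}\Delta(M_i,M^*;x_j)\le\beta\ \text{ for all } i\le n\quad\Longrightarrow\quad\sum_{i\le n}\Delta(M_i,M^*;x_i)\le d_p\beta. \tag{2}$$
The counting argument of Russo and Van Roy (2013) bounds $d_p$ by the Hellinger eluder dimension times $O(\log T)$. In particular, $d_p=O(SA\log T)$ when there are $SA$ pairs.

Let $\mathcal N_p$ be the size of a set of brackets $\bar m$ such that $\int\bar m(y\mid x)\,dy\le1+T^{-2}$ for all $x$, and every density in the class lies below some bracket. For a finite class, $\mathcal N_p\le|\mathcal M_p|$. We set $b_p=1$ and $c_p=Cd_p\log(2\mathcal N_pT/\delta)$.

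**Regret profiles.** A *level* is one of the numbers $1,2,4,\dots$. A *profile* gives each candidate a *reach* $K_p$, which is either zero or a level at most $T$. It also gives a target regret $B(p,H)>0$ for each level $H\le K_p$, nondecreasing in $H$. No guarantee is requested for spans beyond the reach.

For $\gamma\ge1$, the profile is *$\gamma$-feasible* if, for every $q\in P$ and every level $H\le K_q$,
$$\Lambda(H):=\sum_{p:\,K_p\ge1}c_p\left(b_pK_p+\max_{v\le\min(H,K_p)}\frac{vT}{B(p,v)}\right)\le\gamma\,B(q,H), \tag{3}$$
where $v$ ranges over levels. The first term in the sum pays for the largest span that $p$ must handle. The second pays for the accuracy required of $p$, and it involves only levels up to the true span. A feasible profile has finitely many nonzero reaches.

## 3 Algorithms

### 3.1 Trials and weak learners

A *trial* is specified by a policy, a *promise* $u\in[0,1]$ and a *stake* $L$. The policy is followed until the excess reward $G=\sum_t(u-r_t)$, summed over the trial, satisfies $|G|\ge L$. The trial is *won* if $G\le-L$ and *lost* if $G\ge L$. Only the horizon can interrupt it, and $|G|\le L+1$ throughout.

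**Definition 3.1.** A *weak learner* for $p$ receives a span bound $K\ge1$ and a stake $L\ge16b_pK$. It proposes a promise and a policy initially and after each of its trials. In every environment of $\mathcal E(p,K)$, whatever is played before and between its trials, the following must hold with probability at least $1-\delta/(2T)$:

- **(W1)** Every proposed promise is at least $\rho^*$.
- **(W2)** Whenever it has completed $m$ trials and won $W$ of them, $m\le20W+c_p$.

We may assume $c_p\ge80\iota+1$. The definition does not involve the true span or any variance.

### 3.2 Priced Trial Elimination

PTE maintains a guess $v_p$ of the span for each candidate. At level $v$, the candidate has price and stake
$$\lambda_{p,v}=\frac{B(p,v)}T,\qquad L_{p,v}=16b_pK_p+\frac{480\,v}{\lambda_{p,v}}.$$
A *stage* consists of the trials of one candidate at one level. Opening a stage creates a fresh weak learner with span bound $K_p$ and stake $L_{p,v_p}$. It also resets the number of trials $m_p$, wins $W_p$ and steps $N_p$ to zero.

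> **Algorithm 1: Priced Trial Elimination (PTE)**
>
> **Input:** horizon $T$, confidence $\delta$, a profile, and weak learners.
>
> 1. Activate each $p$ with $K_p\ge1$ and open its stage at $v_p=1$.
> 2. Select the active $p$ maximizing $u_p-\lambda_{p,v_p}$, where $u_p$ is its current promise.
> 3. Run one trial for $p$. Update its learner and $m_p,W_p,N_p$.
> 4. If $m_p>20W_p+c_p$, eliminate $p$.
> 5. Otherwise, if $W_p>12v_pN_p/L_{p,v_p}^2+4\iota$, *promote* $p$ by doubling $v_p$. Open a new stage if $v_p\le K_p$, and eliminate $p$ if not.
> 6. Return to line 2 until time $T$. If no candidate is active, act arbitrarily.

### 3.3 Two weak learners

Both learners use only data from their own earlier trials.

**Likelihood classes.** Put $\beta=1+\log(6\mathcal N_pT/\delta)$. Among the models of span at most $K$, let $\mathcal C$ contain those whose log-likelihood is within $\beta$ of the supremum. The promise is $u=\sup_{M\in\mathcal C}\rho_M$. The learner picks $M\in\mathcal C$ with $\rho_M\ge u-1/T$ and follows a policy attaining the maximum in (1) for $M$. If there is no such model, it makes an arbitrary proposal.

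**Tabular classes.** Put $\theta=1/(400L)$ and $\iota_p=\log(10S_pAT^3/\delta)$. Let $n(x)$ be the number of samples at $x$, and let $\hat{\mathbb E}_x$ and $\hat{\mathbb V}_x$ denote their empirical mean and variance. For $V\in[0,K]^{S_p}$, define
$$U_V(x)=\hat{\mathbb E}_x[r+V(s')]+2\theta\,\hat{\mathbb V}_x[r+V(s')]+\frac{2\iota_p}{\theta\,n(x)},$$
with $U_V(x)=\infty$ if $n(x)=0$. The promise is
$$u=\min\Big\{1,\ \max_V\min_s\big[\max_aU_V(s,a)-V(s)\big]\Big\}.$$
The policy is greedy with respect to $U_V$ for a maximizing $V$.

## 4 Regret analysis

We analyze the weak learners first, then PTE, and finally give the lower bound. All proofs are in Appendix B.

### 4.1 Analysis of the weak learners

Under the model that generated it, a trial is nearly a fair bet, because the span is small compared with the stake. The true chance of winning can be much smaller only if the trial visits pairs about which the learner has little information. This happens in at most order $c_p$ trials, however long the trials are.

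**Lemma 4.1.** *Both procedures in Section 3.3 are weak learners, with $b_p$ and $c_p$ as in Section 2.*

### 4.2 Analysis of PTE

The next lemma justifies promotion. It holds for arbitrary policies, and so it also applies to wrong candidates.

**Lemma 4.2.** *Suppose some candidate is correct with span at most $H$. Consider adaptively chosen trials with a common stake $L$ and promises at least $\rho^*$. With probability at least $1-e^{-\iota}$, after each of these trials their number of wins $W$ and total duration $N$ satisfy*
$$W\le12HN/L^2+4\iota.$$

Together, the tests in lines 4 and 5 bound the cost of a stage on every sample path.

**Lemma 4.3.** *Let $u_t$ be the promise in force at time $t$. Summing over the steps of any stage $(p,v)$,*
$$\sum_t(u_t-\lambda_{p,v}-r_t)\le4c_pL_{p,v}.$$

One difficulty remains. A candidate with a low price can be selected while promising less than $\rho^*$, and may then be promoted beyond the true span. This can happen only while its target is smaller than that of the correct candidate, and (3) then pays for the extra stages.

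**Theorem 4.4.** *Run PTE with a $\gamma$-feasible profile and any weak learners. For every $p^*$, every level $H\le K_{p^*}$ and every environment in $\mathcal E(p^*,H)$, with probability at least $1-\delta$,*
$$R(T)\le C\gamma\log(2T)\,B(p^*,H).$$

Every hyperprior gives a feasible profile.

**Corollary 4.5.** *Let $w_p>0$ with $\sum_pw_p\le1$. Let $Z(w)$ be the sum of $\sqrt{c_pw_p}$ over the candidates with $w_pT\ge b_p^2c_p$. There is a profile with the following property. For every $p^*$, every $H\ge1$ with $T\ge4H^2b_{p^*}^2c_{p^*}/w_{p^*}$, and every environment in $\mathcal E(p^*,H)$, with probability at least $1-\delta$,*
$$R(T)\le C\log(2T)\sqrt{HT}\left(\sqrt{\frac{c_{p^*}}{w_{p^*}}}+Z(w)\right). \tag{4}$$

The entries of Table 1 follow by choosing $w$:

- For one likelihood class, $w=1$ gives $\tilde O(\sqrt{HdT\log\mathcal N})$.
- For $J$ tabular candidates, $w_p=1/(JS_p)$ gives $\tilde O(S_{p^*}\sqrt{HAJT})$.
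- For an infinite sequence of tabular candidates, $w_p=1/(2p^2S_p)$ gives $\tilde O(p^*S_{p^*}\sqrt{HAT})$. Only indices $p\le\sqrt T$ contribute to $Z(w)$.

### 4.3 Lower bound

Condition (3) is also necessary.

**Theorem 4.6.** *Let $J\ge2$, $A\ge4$ and $S_1,\dots,S_J\ge8\lceil\log_2J\rceil$. Let $H_0$ be the smallest level that is at least $4\log_2(J\max_pS_p)$. There are tabular candidates with at most $S_p$ states and $b_p=2$ for which the following holds. Given any horizon and any algorithm, put*
$$B(p,H)=\max\Big\{1,\ \sup_{\mathcal E(p,\max(H,H_0))}\mathbb E R(T)\Big\}.$$
*Let $K_p$ be the largest level $H\ge H_0$ with $B(p,H)\le T/100$, or zero if there is none. Then $K_p\le T$, and this profile satisfies (3) with $c_p=S_pA$ and $\gamma=C\log^2(2T)$.*

The proof uses only $\tilde O(S_pA)$ MDPs per candidate. It therefore also applies to likelihood classes of complexity $\tilde O(S_pA)$.

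For these candidates, we can give the profile of any algorithm to PTE with $\delta=1/(2T)$. By Theorem 4.4, PTE matches it up to logarithmic factors for all $p$ and $H\ge H_0$ at once. Beyond the reach, the other algorithm already has linear regret. Hence (3) describes the whole Pareto frontier.

**Corollary 4.7.** *In the setting of Theorem 4.6, for every probability vector $w$ and every level $H\ge H_0$,*
$$\sum_pw_pB(p,H)\ge\frac1{C\log(2T)}\sum_p\min\Big\{w_pT,\ \sqrt{HS_pA\,w_pT}\Big\}.$$

Three consequences are worth noting.

- **The span is free within the reach.** Once the condition on $T$ holds for all candidates, averaging (4) over $p^*\sim w$ gives $\tilde O(\sum_p\sqrt{Hc_pw_pT})$. By Corollary 4.7, an algorithm that is told $H$ can do no better, up to logarithms.
- **The reach is limited.** Let $c_\Sigma=\sum_pS_pA$. An algorithm with regret $\tilde O(\sqrt{c_\Sigma T})$ at span $H_0$ has linear regret for some candidate at span $\tilde O(\sqrt{T/c_\Sigma})$. This matches the condition on $T$ in Corollary 4.5 for $w_p\propto c_p$.
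- **The candidate is not free.** Take one candidate with $O(\log J)$ states and $J-1$ candidates with $S$ states. Regret $\tilde O(\sqrt{HAJT})$ on the first forces $\tilde\Omega(\min\{T,S\sqrt{HAJT}\})$ on one of the others. The linear dependence on $S_*$ in Table 1 is therefore necessary.

### 4.4 Comparison to HP-GP-TS and black-box selection

In the analysis of HyperPrior GP Thompson sampling (HP-GP-TS) by Sandberg and Haghir Chehreghani (2025), probability matching selects prior $p$ exactly $w_pT$ times in expectation. Jensen's inequality then evaluates a concave cost at $w_pT$.

Our candidates describe different state sequences, so they have no common likelihood from which to form a hyperposterior. Prices take its place. The term $\sqrt{vc_p/(w_pT)}$ in the price behind Corollary 4.5 is twice the slope of $n\mapsto\sqrt{vc_pn}$ at $n=w_pT$. Subtracting it carries out the same concavity argument on each sample path.

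One could instead give every pair $(p,v)$ to a black-box selection method as a separate candidate. The resulting guarantee pays $c_pvT/B(p,v)$ for large $v$ even when the true span is 1. With a single class, keeping the target $\sqrt{cT}$ at span 1 then forces the target $H\sqrt{cT}$ at span $H$. Lemma 4.2 is what restricts the maximum in (3) to $v\le H$.

## 5 Conclusion

We have characterized the regret profiles that can be guaranteed in average-reward model selection with unknown span. The algorithm needs only learners that win a constant fraction of their trials.

The characterization is tight up to logarithms for likelihood classes and for tabular classes with boundedly many successors. For dense tabular classes, a factor $b_p$ remains between the bounds in the reach term of (3). The lower bound concerns worst-case families of given complexities, so particular families may be easier. We have not addressed computation or optimized constants.

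## Appendix A. Extended discussion of related work

Optimistic selection with elimination for reward shortfall appears in Maillard et al. (2013), Ortner et al. (2019) and Ziomek et al. (2025). Hong et al. (2022) use confidence sets based on excess reward for mixture priors. Shifting optimistic indices to obtain unequal guarantees is due to Lattimore (2015), and Cutkosky et al. (2020) apply it to combining bandit algorithms. Other black-box methods include corralling (Agarwal et al., 2017) and regret balancing (Abbasi-Yadkori et al., 2020). Masoumian and Wright (2024) extend the latter to average rewards, with regret linear in the number of candidates.

Stopping at two boundaries goes back to Wald (1945). Our likelihood learner uses the confidence sets of optimistic maximum likelihood (Liu et al., 2023). Wang et al. (2024) derive variance-dependent episodic bounds from such sets. Our tabular learner borrows the span constraint of Bartlett and Tewari (2009) and Fruit et al. (2018). Its analysis treats the variance of the value error separately, as in Zhang et al. (2021) and Zamir et al. (2026).

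The lower bound combines the two-state MDP of Jaksch et al. (2010) with the argument of Lattimore (2015). Zamir et al. (2026) proved that, for one tabular MDP, an unknown span forces a term of order $H^2SA$. The reach term in (3) extends this phenomenon to many candidates.

What is new here is the reduction to winning trials, the use of the frequency of wins to learn the span, and the joint frontier (3).

## Appendix B. Proofs

Within a trial, we number the steps from 1 and write $G_t$ for the excess reward after $t$ steps. Probabilities concerning one trial are conditional on the history at its start. We write $\mathbb E_t$ for expectation given the history and $a_t$, and $x_t=(s_t,a_t)$. Two auxiliary lemmas are in Appendix B.4.

### B.1 The weak learners

**Proof of Lemma 4.1 for likelihood classes.** Let $M^*$ be the correct model, with density $m^*$, and write $y_i$ for the observed pair $(r,s')$ at $x_i$.

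*Confidence sets.* For each bracket $\bar m$, the following products over the learner's samples are nonnegative supermartingales:
$$\prod_i\frac{\bar m(y_i\mid x_i)}{(1+T^{-2})\,m^*(y_i\mid x_i)},\qquad \prod_i\frac{\sqrt{\bar m(y_i\mid x_i)/m^*(y_i\mid x_i)}}{\int\sqrt{\bar m(y\mid x_i)\,m^*(y\mid x_i)}\,dy}.$$
Here $0/0=0$. By Ville's inequality, all of them stay below $6\mathcal N_pT/\delta$, except with probability $\delta/(3T)$.

If $m\le\bar m$, the Cauchy–Schwarz inequality gives
$$\int\sqrt{\bar mm^*}\le\int\sqrt{mm^*}+\int\sqrt{(\bar m-m)m^*}\le1-\Delta(M,M^*;x)+1/T.$$
Taking logarithms, we obtain for all $M$ and at all times
$$\sum_i\log\frac{m(y_i\mid x_i)}{m^*(y_i\mid x_i)}\le\beta,\qquad \sum_i\Delta(M,M^*;x_i)\le\frac12\sum_i\log\frac{m^*(y_i\mid x_i)}{m(y_i\mid x_i)}+\beta.$$
The first inequality gives $M^*\in\mathcal C$, and hence (W1). The second shows that every $M\in\mathcal C$ satisfies $\sum_i\Delta(M,M^*;x_i)\le3\beta/2$ on the past data.

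*One trial.* Let $M$ be the selected model and $\kappa=1/200$. Call the trial *informative* if the sum of $\Delta(M,M^*;x_t)$ over its steps exceeds $\kappa$. Let $\tau$ be the number of steps until the trial ends, the horizon is reached, or the next step would take this sum above $\kappa$. This is a stopping time, since the current state determines the next pair.

If the data were generated by $M$, equation (1) would give $\mathbb E_MG_\tau\le K+1\le L/2$. Lemma B.2 then yields $\mathbb P_M(G_\tau\ge L)\le4/5$.

The laws of the stopped trajectory under $M$ and $M^*$ have Hellinger affinity at least $1-\kappa$. To see this, use backward induction on time, with the claim that a remaining allowance $\kappa'$ gives affinity at least $1-\kappa'$. A step of cost $\Delta\le\kappa'$ gives at least $(1-\Delta)(1-\kappa'+\Delta)\ge1-\kappa'$, which proves the claim.

The total variation distance is therefore at most $\sqrt{2\kappa}=1/10$. So in the true environment $G_\tau<L$ with probability at least $1/10$. On this event the trial is won, informative, or interrupted by the horizon.

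Apply Lemma B.1 with $a=10$, where $X_k$ indicates that trial $k$ starts and $Z_k$ indicates one of these three outcomes. Except with probability $\delta/(6T)$, after every completed trial,
$$m\le20(W+I+\beta),$$
where $I$ is the number of informative trials.

*Counting informative trials.* From each informative trial, keep the steps up to and including the one that crosses $\kappa$. Concatenate them, attaching to each step the model of its trial. The premise of (2) holds with $3\beta/2+\kappa\le2\beta$. Thus $\kappa I\le2d_p\beta$, which proves (W2). The failure probabilities sum to $\delta/(2T)$. ∎

**Proof of Lemma 4.1 for tabular classes.** Write $b=b_p$, and shift the true bias $h$ so that it takes values in $[0,K]$. For a pair $x$, put
$$X=r+h(s')-\mathbb E_x[r+h(s')],\qquad \sigma^2(x)=\mathbb E_xX^2.$$
Then $|X|\le2K$, and $2Kb\theta\le1/100$.

*Concentration.* For $|y|\le1/100$, we have $e^{-y-y^2}\le1-y$ and $e^{y+4y^2}\le1+y+5y^2$. The successive samples at $x$ are independent and identically distributed. For each sample size $n$, Chernoff's bound shows that each of
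$$\hat{\mathbb E}_x[X+\theta X^2]\ge-\frac{\iota_p}{\theta n},\qquad \hat{\mathbb E}_x[X+4\theta X^2]\le5\theta\sigma^2(x)+\frac{\iota_p}{\theta n} \tag{5}$$
fails with probability at most $e^{-\iota_p}$.

Let $Q_x$ and $\hat Q_x$ be the true and empirical laws of $s'$. The method of types (Cover and Thomas, 2006) gives
$$\mathbb P\big(n\,\mathrm{KL}(\hat Q_x\|Q_x)>b\iota_p\big)\le(n+1)^be^{-b\iota_p}\le(T+1)e^{-\iota_p}.$$
Call the data *good* if (5) and $\mathrm{KL}(\hat Q_x\|Q_x)\le b\iota_p/n(x)$ hold at every visited pair. The data are good at all times, except with probability $4S_pAT^2e^{-\iota_p}$.

*Optimism.* On good data, $U_h(x)\ge\mathbb E_x[r+h(s')]$. This is immediate if $n(x)=0$ or $\hat{\mathbb E}_xX\ge0$. Otherwise $\theta(\hat{\mathbb E}_xX)^2\le|\hat{\mathbb E}_xX|/2$, and the first part of (5) gives
$$\tfrac12\hat{\mathbb E}_xX+\theta\hat{\mathbb V}_xX+\frac{\iota_p}{\theta n(x)}\ge0,$$
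which is the claim. Taking $V=h$ in the definition of $u$ and using (1) proves (W1).

*Estimation error.* For the selected $V$, put $g=V-h\in[-K,K]$, $X'=g(s')-\mathbb E_xg(s')$ and $\sigma_g^2(x)=\mathbb E_xX'^2$. Apply the inequality $\hat Qf\le\mathrm{KL}(\hat Q\|Q)+\log Qe^f$ to $f=y+4y^2$ with $y=b\theta X'$. Dividing by $b\theta$ and using $b\ge1$ gives
$$\hat{\mathbb E}_x[X'+4\theta X'^2]\le5b\theta\sigma_g^2(x)+\frac{\iota_p}{\theta n(x)}.$$
Since $\hat{\mathbb V}_x[r+V(s')]\le2\hat{\mathbb E}_xX^2+2\hat{\mathbb E}_xX'^2$, combining this with (5) yields
$$U_V(x)-\mathbb E_x[r+V(s')]\le e(x):=5\theta\sigma^2(x)+5b\theta\sigma_g^2(x)+\frac{4\iota_p}{\theta n(x)}. \tag{6}$$

*One trial.* Suppose the data are good at the start of the trial, and keep the counts $n$ fixed at that time. Put $\kappa=1/25600$. Call the trial *informative* if $\sum_t\iota_p/n(x_t)>\kappa$, where $1/0=\infty$. Define $\tau$ as in the previous proof, using this sum.

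For $t\le\tau$, let $d_t=u+h(s_t)-\mathbb E_t[r_t+h(s_{t+1})]$. It is nonnegative by (1) and (W1). The definition of the policy gives $u+V(s_t)\le U_V(x_t)$, so (6) implies
$$\mathbb E_tg(s_{t+1})-g(s_t)\ge d_t-e(x_t).$$
Let $\Psi=(g+3K)^2/(4K)$, which takes values in $[K,4K]$. Expanding the square, and using $(g+3K)/(2K)\in[1,2]$ and $10b\theta\le1/(4K)$,
$$\mathbb E_t\Psi(s_{t+1})-\Psi(s_t)\ge d_t-2e(x_t)+\frac{\sigma_g^2(x_t)}{4K}\ge d_t-10\theta\sigma^2(x_t)-\frac{8\iota_p}{\theta n(x_t)}. \tag{7}$$

Next, the process $F_t=G_t-h(s_{t+1})+L+1+K$ lies in $[0,2L+2+K]$. Its increments have conditional mean $d_t\ge0$ and variance $\sigma^2(x_t)$. Hence $\mathbb E_tF_t^2\ge F_{t-1}^2+\sigma^2(x_t)$, and
$$\mathbb E\sum_{t\le\tau}\sigma^2(x_t)\le(2L+2+K)^2\le5L^2.$$
Summing (7) up to $\tau$ now gives
$$\mathbb EG_\tau\le K+\mathbb E\sum_{t\le\tau}d_t\le4K+50\theta L^2+\frac{8\kappa}\theta\le\frac L4+\frac L8+\frac L8=\frac L2.$$

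By Lemma B.2, the trial is won, informative or interrupted with probability at least $1/5$. Apply Lemma B.1 with $a=10$ to the trials that start with good data. Outside a further event of probability $e^{-\iota_p}$, we get $m\le20(W+I+\iota_p)$.

*Counting informative trials.* Let $\nu(x)$ be the number of visits to $x$ in a trial. If the trial is informative, then
$$\frac\kappa{\iota_p}\le\sum_{x:\,\nu(x)>0}\min\Big\{1,\frac{\nu(x)}{n(x)}\Big\}\le3\sum_x\log\frac{n(x)+\nu(x)+1}{n(x)+1}.$$
The right side is nonnegative and telescopes over the trials. Thus $I\le3S_pA\,\iota_p\log(T+1)/\kappa$, which proves (W2). The total failure probability is at most $5S_pAT^2e^{-\iota_p}=\delta/(2T)$. ∎

### B.2 Priced Trial Elimination

**Proof of Lemma 4.2.** Let $s_t$ be the states of the correct candidate, and let its bias $h$ take values in $[0,H]$. Fix a trial of duration $\ell$. Put $Y_t=-G_t$ and $\alpha_t=(Y_{t-1})_+$. Then $\alpha_1=0$, $|\alpha_t-\alpha_{t-1}|\le1$, and
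$$(Y_t)_+^2\le(Y_{t-1})_+^2+2\alpha_t(r_t-u)+1.$$
Whatever action is played, (1) and $u\ge\rho^*$ give $\mathbb E_t[r_t-u]\le h(s_t)-\mathbb E_th(s_{t+1})$. For a stopping time $\tau\le\ell$, summation by parts gives
$$\sum_{t\le\tau}\alpha_t\big(h(s_t)-h(s_{t+1})\big)\le\sum_{2\le t\le\tau}(\alpha_t-\alpha_{t-1})h(s_t)\le H\tau.$$
Since $\alpha_t\ge0$ is predictable, it follows that
$$\mathbb E(Y_\tau)_+^2\le(2H+1)\mathbb E\tau\le3H\,\mathbb E\tau.$$

Put $n_0=\lfloor L^2/(3H)\rfloor$, $\tau=\min(\ell,n_0)$ and $Z=\min\{1,3H\ell/L^2\}$. A win within $n_0$ steps implies $Y_\tau\ge L$, so it has probability at most $3H\,\mathbb E\tau/L^2\le\mathbb EZ$. Also, $\ell>n_0$ implies $Z=1$. The probability of a win is therefore at most $2\mathbb EZ$. Lemma B.1 with $a=2$ gives $W\le4(3HN/L^2+\iota)$. ∎

**Proof of Lemma 4.3.** Suppose the stage has $m\ge1$ trials and $N$ steps, and write $L=L_{p,v}$. Neither test had fired before its last trial, so
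$$m-1\le20\big(12vN/L^2+4\iota\big)+c_p.$$
Each trial has excess reward at most $L+1\le2L$. Hence
$$\sum_t(u_t-r_t)\le\frac{480vN}L+2L(80\iota+c_p+1)\le\lambda_{p,v}N+4c_pL.\qquad∎$$

**Proof of Theorem 4.4.** Candidate $p^*$ has at most $T$ stages, so (W1) and (W2) hold in all of them except with probability $\delta/2$.

At most $T$ stages in total contain a trial. Order these by their first trial. In each one with level $v\ge H$, apply Lemma 4.2 with span bound $v$ to the trials whose promise is at least $\rho^*$, conditionally on the history at the first trial. These statements all hold except with probability $\delta/2$.

We work on the intersection of these events. In particular, a stage with $v\ge H$ whose promises are all at least $\rho^*$ does not end in promotion.

*The correct candidate survives.* By (W2), line 4 never eliminates $p^*$. By (W1), it is not promoted from level $H$. It thus remains active, with price at most $\lambda^*=B(p^*,H)/T$. The selection rule implies that every trial of every stage $(p,v)$ has a promise $u$ with
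$$u-\lambda_{p,v}\ge\rho^*-\lambda^*. \tag{8}$$
Summing over time and applying Lemma 4.3,
$$R(T)\le B(p^*,H)+4\sum_{\text{stages }(p,v)}c_pL_{p,v}. \tag{9}$$

*The levels reached.* Let $H'$ be the maximum of $H$ and all levels from which a promotion occurred. We claim that $\Lambda(H')\le\gamma B(p^*,H)$.

If $H'=H$, this is (3). Otherwise, some $p$ was promoted from a level $H'$ with $H<H'\le K_p$. That stage must contain a promise below $\rho^*$, so (8) gives $\lambda_{p,H'}<\lambda^*$. Applying (3) to $(p,H')$,
$$\Lambda(H')\le\gamma B(p,H')\le\gamma B(p^*,H).$$

*Summing the stages.* Every stage has level $v\le2H'$. If $v=2H'$, monotonicity gives $vT/B(p,v)\le2H'T/B(p,H')$. So in every stage, $c_pL_{p,v}$ is at most 960 times the term of $p$ in $\Lambda(H')$. Each candidate has at most $\log_2(2T)$ stages, and (9) becomes
$$R(T)\le B(p^*,H)+3840\log_2(2T)\,\Lambda(H').$$
The claim completes the proof. ∎

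**Proof of Corollary 4.5.** Let $K_p$ be the largest level not exceeding $\sqrt{w_pT/c_p}/b_p$, or zero if there is none. Put
$$B(p,v)=\sqrt{vT}\big(\sqrt{c_p/w_p}+Z(w)\big).$$
Then $c_pb_pK_p\le\sqrt{c_pw_pT}$ and $c_pvT/B(p,v)\le\sqrt{vc_pw_pT}$. Thus $\Lambda(v)\le2\sqrt{vT}\,Z(w)$, and the profile is 2-feasible. The condition on $T$ ensures that $H$, rounded up to a level, is at most $K_{p^*}$. Theorem 4.4 now applies. ∎

### B.3 Lower bound

**Proof of Theorem 4.6.**

*The candidates.* Take a complete binary tree of depth $\lceil\log_2J\rceil$ and assign a distinct leaf to each candidate. At the leaf of $p$, root a complete binary subtree with $n_p$ leaves, where $n_p$ is the largest power of two not exceeding $S_p/8$.

The agent has a position in the resulting tree. Three actions are *moves*: left, right, and return to the root. At a leaf, left and right keep the position. The other $A-3$ actions are *probes*, which also keep the position. Any node can be reached in at most $H_0/4$ moves. The agent observes a bit $z$, and starts at the root with $z=0$.

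The map $\phi_p$ reports $z$. It also reports the position if this lies in the subtree of $p$ or is one of its ancestors, and a single symbol "elsewhere" otherwise. It has at most $2\lceil\log_2J\rceil+4n_p\le S_p$ states, and its position component evolves deterministically.

Candidate $p$ *owns* each pair consisting of a leaf of its subtree and a probe. It owns $n_p(A-3)\ge S_pA/64$ pairs, and no pair has two owners.

In each *reference* environment below, the rewards and the evolution of $z$ ignore the position, so all candidates are correct. An *alternative* treats one pair $x$ specially, and its owner remains correct. Every pair has at most two successors. Let $N_x$ be the number of plays of $x$ while $z=0$. Subscripts $0$ and $x$ refer to the reference and the alternative, and $R_0,R_x$ are their expected regrets.

*The reach term.* In the reference environment, moves pay $1/2$, probes pay $0$, and the next bit is always $0$. The span is zero, and $R_0\ge\frac12\sum_x\mathbb E_0N_x$.

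Fix a level $K\ge H_0$ and a pair $x$ owned by $p$. In the alternative, playing $x$ at $z=0$ sets $z=1$ with probability $2/K$. At $z=1$ every action pays 1, moves keep $z=1$, and probes set $z=0$.

The gain of the alternative is 1. Its bias is minus the least expected sum of $1-r$ before reaching $z=1$. The span is therefore at most $H_0/4+K/2\le K$.

Couple the two environments until $z$ first becomes 1. This occurs with probability at most $(2/K)\mathbb E_0N_x$. If it does not occur, the regret in the alternative is at least $T/2$, and that regret is never negative. Hence $B(p,K)\le T/100$ implies $\mathbb E_0N_x\ge K/4$.

The reference belongs to every $\mathcal E(q,H)$. Taking $q=p$ shows that $K/8\le T/100$, so $K_p$ is finite and at most $T$. Summing over all owned pairs gives
$$B(q,H)\ge\frac1{512}\sum_pS_pA\,K_p\qquad\text{for all } q,H. \tag{10}$$

*The accuracy term.* Fix $q$ and a level $H\le K_q$. Take a level $v$ with $H_0\le v\le\max(H,H_0)$ and a level $y\le T/50$. Let
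$$\mathcal I=\{p:\ K_p\ge v,\ \ y/2<B(p,v)\le y\},$$
and suppose this set is nonempty. Put $\eta=4/v\le1/4$ and $\varepsilon=25y/T\le1/2$.

The reward is now the current bit $z$. From $z=1$, the bit flips with probability $\eta$. From $z=0$, it flips with probability $\eta$ after a move and $\eta(1-\varepsilon)$ after a probe. This defines the reference. In the alternative for $x$, playing $x$ at $z=0$ flips the bit with probability $\eta(1+\varepsilon)$.

One can reach any state by moving to its position and then probing until the bit matches. The diameter is thus at most $H_0/4+2/\eta\le v$. Since the span is at most the diameter (Bartlett and Tewari, 2009), these environments have span at most $v$.

Let $f(z)=z/(2\eta)$. The quantity $\mathbb E_t[r_t+f(z_{t+1})]-f(z_t)$ equals $(1-\varepsilon)/2$ for an ordinary probe at $z=0$. It equals $(1+\varepsilon)/2$ for the special pair at $z=0$, and $1/2$ in all other cases.

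The reference has gain $1/2$. The alternative has gain at least $(1+\varepsilon)/(2+\varepsilon)\ge1/2+\varepsilon/5$, obtained by always playing $x$. Telescoping, with $f(z_1)=0$ and $f\ge0$, gives
$$R_0\ge\frac\varepsilon2\sum_x\mathbb E_0N_x,\qquad R_x\ge\frac{\varepsilon T}5-\frac\varepsilon2\mathbb E_xN_x. \tag{11}$$

Let $x$ be owned by some $p\in\mathcal I$. Both environments lie in $\mathcal E(p,v)$, so both regrets are at most $y=\varepsilon T/25$. By (11), $\mathbb E_0N_x\le T/10$ and $\mathbb E_xN_x\ge T/5$. The two laws of the history therefore have total variation distance at least $1/10$.

Pinsker's inequality, the chain rule and the Bernoulli bound $\mathrm{kl}(a,a')\le(a-a')^2/(a'(1-a'))$ now give
$$\frac1{50}\le\mathbb E_0N_x\cdot\mathrm{kl}\big(\eta(1-\varepsilon),\eta(1+\varepsilon)\big)\le8\eta\varepsilon^2\,\mathbb E_0N_x.$$
So $\mathbb E_0N_x\ge v/(1600\varepsilon^2)$. The reference also lies in $\mathcal E(q,v)$, and (11) yields
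$$B(q,H)\ge R_0\ge\frac v{3200\,\varepsilon}\sum_{p\in\mathcal I}\frac{S_pA}{64}\ge\frac1C\sum_{p\in\mathcal I}\frac{S_pA\,vT}{B(p,v)}.$$

Sum this over the at most $\log_2^2(2T)$ choices of $(v,y)$. The sets $\mathcal I$ cover all relevant $p$, because $1\le B(p,v)\le T/100$ when $v\le K_p$. Levels $v<H_0$ contribute less than $v=H_0$, because $B(p,v)=B(p,H_0)$ for them. Adding (10) proves (3). ∎

**Proof of Corollary 4.7.** Let $\bar B=\sum_pw_pB(p,H)$ and $\mathcal I=\{p:K_p\ge H\}$. Outside $\mathcal I$ we have $B(p,H)>T/100$, so $\sum_{p\notin\mathcal I}w_pT\le100\bar B$.

If $\mathcal I$ is nonempty, it contains a minimizer of $B(\cdot,H)$. Theorem 4.6 then gives $\sum_{p\in\mathcal I}S_pAHT/B(p,H)\le\gamma\bar B$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_{p\in\mathcal I}\sqrt{HS_pA\,w_pT}\Big)^2\le\Big(\sum_{p\in\mathcal I}w_pB(p,H)\Big)\sum_{p\in\mathcal I}\frac{S_pAHT}{B(p,H)}\le\gamma\bar B^2.$$
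Combining the two bounds, with $\gamma=C\log^2(2T)$, proves the claim. ∎

### B.4 Auxiliary lemmas

**Lemma B.1.** *Let $(\mathcal G_k)$ be a filtration, and let $X_k,Z_k\in[0,1]$ be $\mathcal G_{k+1}$-measurable. Suppose $\mathbb E[X_k\mid\mathcal G_k]\le a\,\mathbb E[Z_k\mid\mathcal G_k]$ for some $a\ge2$. For every $y>0$, with probability at least $1-e^{-y}$,*
$$\sum_{k\le n}X_k\le2a\Big(\sum_{k\le n}Z_k+y\Big)\qquad\text{for all } n.$$

*Proof.* By convexity, $e^{X_k/(2a)}\le1+0.6X_k/a$ and $e^{-Z_k}\le1-0.6Z_k$. Their product is at most $1+0.6(X_k/a-Z_k)$, whose conditional mean is at most 1. Hence $\exp\sum_{k\le n}(X_k/(2a)-Z_k)$ is a nonnegative supermartingale, and Ville's inequality applies. ∎

In our applications, $\mathcal G_k$ is the history at the start of the $k$-th trial under consideration, and $X_k=Z_k=0$ if that trial never starts.

**Lemma B.2.** *Let $L\ge2$, and let $G\ge-L-1$ be a random variable with $\mathbb EG\le L/2$. Then $\mathbb P(G\ge L)\le4/5$.*

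*Proof.* Markov's inequality applied to $G+L+1$ bounds the probability by $(3L/2+1)/(2L+1)\le4/5$. ∎
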